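\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{On the Sharpness that Self-Attention Needs\\ to Perform Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cordonnier} showed that $K^2$ Gaussian attention heads can express any $K\times K$ convolution. Their construction places one head on each pixel of the receptive field and sends the sharpness $\alpha$ of the heads to infinity. How sharp do the heads really have to be, and is this grid the best place for them? We prove that the grid has error at least of order $e^{-\alpha}$, whereas the smallest error over all placements is $Ke^{-\alpha K}$, up to an absolute constant. Convolution therefore becomes possible at the threshold $\alpha=(\ln K)/K$, which \emph{decreases} with the kernel size. The optimal order is reached by moving every head towards the query pixel, until the attention maps are almost identical. We also determine the optimal error under a bound on the value weights, up to a factor $O(K)$. With bounded weights, the heads are forced back near the grid and the best rate is $e^{-2\alpha}$.
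\end{abstract}

\section{Introduction}

Self-attention has become an alternative to convolution in models for vision. The standard explanation of why one can replace the other is due to \citet{cordonnier}. With their \emph{quadratic} positional encoding, each head attends to a Gaussian neighborhood of a learned center. If the centers form a $K\times K$ grid and the inverse temperature, or \emph{sharpness}, $\alpha$ tends to infinity, then each head reads one pixel and its value matrix plays the role of one entry of the kernel.

This construction has since been extended to patches \citep{li} and used to initialize attention layers \citep{convit,tcnn}. In practice it is used far from its limit. \citet{tcnn} describe a dilemma: a sharp layer reproduces the convolution but may remain stuck there, and a soft layer reproduces it poorly. They settle for $\alpha=1$. The available error estimates compare each soft head with a hard one and are of order $e^{-\alpha}$ \citep{yang}.

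\textit{Does convolution require sharp heads, or is that a feature of the grid?} A layer uses its heads only through their linear span, so the tails of one head can be cancelled by the others. It is not clear that this helps. With $K^2$ heads for $K^2$ pixels, the coefficients are already determined by the kernel, and no head is left over to do the cancelling.

\paragraph{Contributions.} We answer the question for heads with a common sharpness and arbitrary centers.
\begin{itemize}
\item[I.] The optimal error of $K^2$ heads is $Ke^{-\alpha K}$ up to an absolute constant, whenever this number is at most one. It is reached when all the heads nearly coincide at the query pixel.
\end{itemize}
In particular, a layer can approximate every large convolution with the minimal number of heads, although no head gives any pixel more than $O((\ln K)/K)$ of its attention.
\begin{itemize}
\item[II.] Cancellation needs large value weights. We give a closed formula for the trade-off between sharpness, weights and error, and we locate the heads at both of its ends: near the query pixel when the error is near-optimal, and near the grid when the weights are bounded.
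\end{itemize}
The Appendix treats any number $N_h\ge K^2$ of heads, for which the optimal error is $\exp(-\Theta(\alpha(N_h-K^2+K)))$ once $\alpha\ge 10(\ln K)/K$.

\section{Background on Gaussian Attention Heads}

Throughout, $K=2r+1\ge3$ is odd and $S=\{-r,\dots,r\}^2$ is the receptive field. Images are padded with zeros to all of $\Z^2$, and $\R^S$ is viewed as a subspace of $\ell^2(\Z^2)$. Unmarked norms are Euclidean for vectors and spectral for matrices. We write $x_+=\max(x,0)$.

\subsection{The Quadratic Encoding}

In the quadratic encoding, the score of a key depends only on its shift $\delta\in\Z^2$ from the query. A head with center $\Delta^{(h)}\in\R^2$ and sharpness $\alpha>0$ has the attention probabilities
\[
g_h(\delta)=\frac{e^{-\alpha\|\delta-\Delta^{(h)}\|^2}}{\sum_{\delta'\in\Z^2}e^{-\alpha\|\delta'-\Delta^{(h)}\|^2}} .
\]
At a query pixel $q$, a layer of $N_h$ such heads and a convolution with kernel $W$ compute
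\[
\operatorname{MHSA}(X)_q=\sum_{\delta\in\Z^2}X_{q+\delta}\sum_{h=1}^{N_h} g_h(\delta)W^{(h)},
\qquad
\operatorname{Conv}(X)_q=\sum_{\delta\in S}X_{q+\delta}W_\delta .
\]
Here $W^{(h)}\in\R^{D_{in}\times D_{out}}$ is the product of the value and output matrices of head $h$. As in Lemma~1 of \citet{cordonnier}, the heads are wide enough for $W^{(h)}$ to be arbitrary. We omit the bias, which can be copied from one layer to the other.

\subsection{Error and Gain}

Let $G$ be the matrix with columns $g_h$, let $G_S$ consist of its rows in $S$, and let $V$ be the span of its columns. We say that the heads \emph{achieve error $\eps$ with gain $B$} if for every $w\in\R^S$ there is a $c\in\R^{N_h}$ with
\begin{equation}\label{eq:def}
\|Gc-w\|\le\eps\|w\|\qquad\text{and}\qquad\|c\|\le B\|w\| .
\end{equation}
When no gain is mentioned, the second condition is dropped.

Applying \eqref{eq:def} to each pair of channels shows that every kernel $W$ is then matched to relative error $\eps$ in Frobenius norm, by matrices with $\sum_h\|W^{(h)}\|_F^2\le B^2\|W\|_F^2$. For white-noise inputs, $\eps$ bounds the relative root-mean-square error of the output.

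Error $1$ is always achieved, by $c=0$. With fewer than $K^2$ heads nothing better is possible, since some nonzero $w$ is orthogonal to $V$. We therefore take $N_h=K^2$ until Appendix~\ref{app:more}. We write $\eps^*(\alpha,B)$ for the infimum of the error over all choices of centers, and $\eps^*(\alpha)$ when the gain is unrestricted.

\section{Soft Attention as a Convolutional Layer}

Our main result determines the optimal error for every kernel size and every sharpness.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $\theta=Ke^{-\alpha K}$. Then
\[
\frac{\theta}{\sqrt{1+\theta^2}}\;\le\;\eps^*(\alpha)\;\le\;27\,\theta .
\]
The upper bound is achieved by the contracted grid of centers $sS$, for all sufficiently small $s>0$. The grid $S$ itself has error at least $e^{-\alpha}/\sqrt2$, whatever the value weights.
\end{theorem}

There is thus a threshold at $\alpha=(\ln K)/K$. The optimal error tends to $0$ if and only if $\alpha K-\ln K\to+\infty$, and it tends to $1$ if $\alpha K-\ln K\to-\infty$. The sharpness needed for an error $\eps\le1/2$ is
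\[
\alpha=\frac{\ln(K/\eps)+O(1)}{K},
\]
whereas the grid needs $\alpha\ge\ln(1/\eps)-O(1)$.

The exponent has a simple origin. A Gaussian centered on the last pixel of the receptive field drops by a factor $e^{-\alpha}$ across the boundary. A Gaussian centered at the query drops there by $e^{-\alpha((r+1)^2-r^2)}=e^{-\alpha K}$. The theorem says that linear combinations of the heads can retain this steeper drop at the cost of a factor $K$, and that no arrangement in the plane does better.

Three of our conventions can be relaxed.
\begin{itemize}
\item \emph{Finite windows.} Theorems~\ref{thm:main}--\ref{thm:where} hold, with the same proofs, if the softmax runs over a square window of side at least $K+2$ centered at the query.
\item \emph{Centers adapted to the kernel.} One convolution witnesses the lower bound: the one that copies the $K^2$ neighbors in a single input channel to $K^2$ output channels. If the $W^{(h)}$ are the rows of a matrix $C$, its worst output error at a pixel, over images of norm one, is the norm of $w\mapsto GCw-w$.
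\item \emph{Content-based scores.} On a finite window, adding query--key terms that vanish at $X=0$ leaves the derivative of the layer at $X=0$ unchanged. These terms cannot improve a guarantee $\|\operatorname{MHSA}(X)_q-\operatorname{Conv}(X)_q\|\le\eps\|X\|_F$ that holds near $X=0$.
\end{itemize}

\paragraph{Remark for sequences.} In one dimension, collapse is exactly optimal. For every $\alpha$, contracting the centers towards the query never increases the error, and the limit is the infimum over all arrangements (Appendix~\ref{app:1d}).

\subsection*{Proof of Main Theorem}

Lemma~\ref{lem:leak} restates the problem in terms of the mass that functions in $V$ leak out of $S$. Lemma~\ref{lem:trace} bounds this leak from below, and Lemmas~\ref{lem:rec} and~\ref{lem:sum} bound it from above.

\begin{lemma}\label{lem:leak}
Let $g_1,\dots,g_{K^2}$ be any vectors of $\ell^2(\Z^2)$ and let $\eps<1$. They achieve error $\eps$ if and only if they are linearly independent and
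\[
\|f|_{S^c}\|\le\eps\|f\|\qquad\text{for all }f\in V .
\]
In that case $G_S$ is invertible and error $\eps$ is achieved with gain $\|G_S^{-1}\|$. Conversely, if error $\eps$ is achieved with gain $B$, then the smallest singular value of $G_S$ is at least $(1-\eps)/B$.
\end{lemma}

\begin{proof}
Either condition forces $\dim V=K^2$. The orthogonal projections $\R^S\to V$ and $V\to\R^S$ are then adjoint maps between spaces of equal dimension, so they have the same smallest singular value. Each condition says that this value is at least $\sqrt{1-\eps^2}$. In particular, $G_S$ is invertible.

If $Gc$ is the orthogonal projection of $w$ on $V$, then $\|G_Sc\|\le\|Gc\|\le\|w\|$, which gives the gain $\|G_S^{-1}\|$. Finally, if $\|w\|=1$ and $c$ satisfies \eqref{eq:def}, then $1-\eps\le\langle w,G_Sc\rangle\le B\|G_S^\top w\|$.
\end{proof}

\begin{lemma}\label{lem:trace}
Suppose that $K^2$ heads of sharpness $\alpha$ achieve error $\eps<1$, and set $\lambda=\eps/\sqrt{1-\eps^2}$. For $i\in\{1,2\}$ and either sign,
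\[
\sum_{h}e^{\pm2\alpha\Delta^{(h)}_i}\le Ke^{\alpha K}\lambda .
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $i=1$ with the plus sign. The heads form a basis of $V$, so we can define a linear map $T:V\to V$ by $Tg_h=e^{2\alpha\Delta_1^{(h)}}g_h$. For every $f\in V$,
\begin{equation}\label{eq:shift}
(Tf)(\delta_1,\delta_2)=e^{\alpha(2\delta_1+1)}f(\delta_1+1,\delta_2),
\end{equation}
as one checks on each $g_h$ by expanding the square.

We compute the trace of $T$ in a second basis. Since $G_S$ is invertible, for each $j\in S$ there is a unique $f_j\in V$ that equals $1$ at $j$ and $0$ on the rest of $S$. The coordinates of $f\in V$ in this basis are its values on $S$. By \eqref{eq:shift}, the diagonal entry $(Tf_j)(j)$ vanishes unless $j_1=r$. Hence
\begin{equation}\label{eq:trace}
\sum_h e^{2\alpha\Delta_1^{(h)}}=\operatorname{tr}T=e^{\alpha K}\sum_{b=-r}^{r}f_{(r,b)}(r+1,b).
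\end{equation}
Lemma~\ref{lem:leak} gives $\|f_j|_{S^c}\|\le\lambda\|f_j|_S\|=\lambda$, so each of the $K$ terms of the last sum is at most $\lambda$.
\end{proof}

For the upper bounds we use \emph{product arrangements}. Such an arrangement is given by numbers $u_{-r}<\dots<u_r$ with $u_{-l}=-u_l$, and its centers are the $K^2$ points $(u_l,u_{l'})$. We write $z_l=e^{2\alpha u_l}$ and denote by $\sigma_m$ the $m$-th elementary symmetric polynomial.

\begin{lemma}\label{lem:rec}
Let $t_m=\sigma_m(z)\,e^{-\alpha m(K+1-m)}$ and $\tau=\sum_{m=1}^Kt_m$. The product arrangement achieves error $2\tau$, and
\[
\tau\le e^{-\alpha K}+2\sum_{m=1}^rt_m .
\]
\end{lemma}

\begin{proof}
We may assume $2\tau<1$. Up to positive diagonal scalings, $G_S$ is the Kronecker square of a Vandermonde matrix, so the heads are independent.

Let $f\in V$, fix $\delta_2$ and put $F(k)=f(k,\delta_2)$. The sequence $e^{\alpha k^2}F(k)$ is a linear combination of the sequences $z_l^k$, and therefore
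\[
\sum_{m=0}^K(-1)^m\sigma_m(z)\,e^{\alpha(k-m)^2}F(k-m)=0 .
\]
For $k>r$ we have $2k\ge K+1$, so
\begin{equation}\label{eq:rec}
|F(k)|\le\sum_{m=1}^K\sigma_m(z)e^{-\alpha m(2k-m)}|F(k-m)|\le\sum_{m=1}^Kt_m|F(k-m)| .
\end{equation}
By the triangle inequality in $\ell^2$, the restriction of $f$ to the half-plane $\delta_1>r$ has norm at most $\tau\|f\|$. The same holds for the three other half-planes bordering $S$. Thus $\|f|_{S^c}\|^2\le4\tau^2\|f\|^2$, and Lemma~\ref{lem:leak} applies.

Since $z_{-l}=1/z_l$, we have $\sigma_{K-m}(z)=\sigma_m(z)$. It follows that $t_K=e^{-\alpha K}$ and that $t_{K-m}=e^{-\alpha(K-2m)}t_m\le t_m$ for $1\le m\le r$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $A,L\ge1$ be real numbers with $\vartheta:=Le^{-\alpha L}\le(3A)^{-3}$. Then
\[
\sum_{1\le m\le(L+1)/2}\frac{(AL)^m}{m!}\,e^{-\alpha m(L+1-m)}\le3A\vartheta .
\]
\end{lemma}

\begin{proof}
With $p=m(m-1)/L$, the $m$-th term equals $A^mL^{p}\vartheta^{m-p}/m!$. The first term is $A\vartheta$. For $m\ge2$ we have $L\ge2m-1\ge3$. As $x^{1/x}$ decreases on $[3,\infty)$ and $m!\ge m^{m/2}$,
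\[
L^{p}\le(2m-1)^{\frac{m(m-1)}{2m-1}}\le(2m)^{m/2}\le2^{m/2}\,m!,
\qquad
m-p\ge\frac{m^2}{2m-1}\ge1+\frac{m-1}3 .
\]
The $m$-th term is thus at most $\sqrt2A\vartheta\,(\sqrt2A\vartheta^{1/3})^{m-1}\le\sqrt2A\vartheta\,2^{-(m-1)}$. The sum is at most $(1+\sqrt2)A\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that error $\eps<1$ is achieved. Averaging the two signs in Lemma~\ref{lem:trace} gives
\[
K^2\le\sum_h\cosh\big(2\alpha\Delta_1^{(h)}\big)\le Ke^{\alpha K}\lambda .
\]
So $\lambda\ge\theta$, which is the lower bound because $\eps=\lambda/\sqrt{1+\lambda^2}$. On the grid $S$, there are $K$ heads with $\Delta_1^{(h)}=r$. Lemma~\ref{lem:trace} then gives $\lambda\ge e^{-\alpha}$, hence $\eps\ge e^{-\alpha}/\sqrt2$.

The upper bound is trivial if $\theta>1/27$. Otherwise take $u_l=sl$. As $s\to0$, we have $\sigma_m(z)\to\binom Km\le K^m/m!$. Lemmas~\ref{lem:rec} and~\ref{lem:sum}, with $A=1$ and $L=K$, bound the limit of $\tau$ by $\theta/3+6\theta$. Therefore
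\begin{equation}\label{eq:tau}
\tau\le7\theta\qquad\text{if $\theta\le1/27$ and $s$ is small enough,}
\end{equation}
and the error is at most $14\theta$.
\end{proof}

\section{The Cost in Value Weights}

Nearly identical heads can be told apart only by large value weights of opposite signs. This section quantifies that cost and shows how it brings the grid back.

\subsection{The Optimal Trade-off}

\begin{theorem}\label{thm:trade}
There are absolute constants $B_0$ and $C$ such that, for all odd $K\ge3$, all $\alpha>0$ and all $B\ge B_0$,
\[
\frac{\Phi}{2K}\le\eps^*(\alpha,B)\le CK\,\Phi,
\qquad\text{where}\quad
\Phi=\max\Big\{e^{-\alpha K},\ \max_{1\le n\le r}e^{-\alpha(n+1)}B^{-1/(2n)}\Big\}
\]
and $n$ ranges over integers.
\end{theorem}

For fixed $K$ and $B$, the optimal rate as $\alpha\to\infty$ is $e^{-2\alpha}$, the square of the rate of the grid. The formula reaches its floor $e^{-\alpha K}$ exactly when $B\ge e^{2\alpha r^2}$. We have not optimized $B_0$ and $C$; Section~\ref{sec:nine} gives realistic numbers for $K=3$.

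The upper bound comes from a \emph{folded grid}. It leaves the inner heads on their pixels and pushes the outer ones inwards by up to $d$ pixels, keeping them slightly apart. For a real $d\in[0,r]$, set
\begin{equation}\label{eq:fold}
L=2d+1,\qquad\kappa=\frac1{2\alpha L},\qquad u_l=l-(1-\kappa)(l-r+d)_+\quad(0\le l\le r),
\end{equation}
and $u_{-l}=-u_l$. Let $\phi(x)=\max_{n\in\Z}(2nx-n^2)$, where the maximum is attained at an integer nearest to $x$. The following lemma is proved in Appendix~\ref{app:fold}.

\begin{lemma}\label{lem:fold}
There are absolute constants $c_0\in(0,1)$ and $C_0$ such that, if $Le^{-\alpha L}\le c_0$, the product arrangement \eqref{eq:fold} achieves error $C_0Le^{-\alpha L}$ with gain $e^{20L+2\alpha\phi(d)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Take $B_0=e^{40}$ and note that $\Phi\le e^{-2\alpha}$.

\emph{Lower bound.} Suppose that error $\eps$ is achieved with gain $B$. We may assume $\eps\le1/2$. By Lemma~\ref{lem:leak}, the row of $G_S$ at the corner $(r,r)$ has norm at least $1/(2B)$. Put $x_h=e^{2\alpha\Delta_1^{(h)}}$ and $y_h=e^{2\alpha\Delta_2^{(h)}}$. Probabilities are at most one, so for $1\le n\le r$,
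\[
g_h(r,r)\le\frac{g_h(r,r)}{g_h(r-n,r-n)}=(x_hy_h)^ne^{-2\alpha n(2r-n)} .
\]
Summing over the heads and using Lemma~\ref{lem:trace},
\[
\frac1{2B}\le\Big(\sum_hx_h\Big)^n\Big(\sum_hy_h\Big)^ne^{-2\alpha n(2r-n)}\le\big(K\lambda e^{\alpha(n+1)}\big)^{2n}.
\]
Together with $\lambda\ge\theta$, this gives $\lambda\ge\Phi/(\sqrt2K)$. Hence $\eps\ge\frac{\sqrt3}2\lambda\ge\Phi/(2K)$.

\emph{Upper bound.} Error $1$ is always achieved, so we may assume $K\Phi\le c_0B_0^{-2}$. Define $L$ by $e^{-\alpha L}=B_0\Phi$. Then $L\le K$, and $L\ge1$ because $B_0\Phi\le\sqrt\Phi\le e^{-\alpha}$. Also $Le^{-\alpha L}\le KB_0\Phi\le c_0$. Lemma~\ref{lem:fold} with $d=(L-1)/2$ gives error at most $C_0B_0K\Phi$.

It remains to check the gain. Let $n\in\{0,\dots,r\}$ be an integer nearest to $d$, so that $\phi(d)=n(L-1-n)$ and $L\le2n+2$. If $n=0$, the gain is at most $e^{40}\le B$. If $n\ge1$, the definition of $\Phi$ gives $e^{\alpha(L-1-n)}\le B^{1/(2n)}/B_0$. The gain is then at most $e^{80n}B_0^{-2n}B=B$.
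\end{proof}

\paragraph{Remark on heads of different shapes.} At bounded gain, the rate $e^{-2\alpha}$ stays optimal when each head has its own covariance, as in the generalized encoding of \citet{cordonnier}. Let head $h$ have scores $-(\delta-\Delta^{(h)})^\top A_h(\delta-\Delta^{(h)})$ with $0\prec A_h\preceq\alpha I$, and let $\eps\le1/2$. By Lemma~\ref{lem:leak}, some head has $g_h(r,r)\ge1/(2KB)$, and every head has $g_h(r+1,r)\le\eps\|g_h\|\le\eps$. Since $g_h(r+1,r)\,g_h(r-1,r)\ge e^{-2\alpha}g_h(r,r)^2$, we obtain $\eps\ge e^{-2\alpha}/(2KB)^2$.

\subsection{Where the Heads Must Be}

Both ends of the trade-off constrain the positions of the heads.

\begin{theorem}\label{thm:where}
Suppose that $K^2$ heads of sharpness $\alpha$ achieve error $\eps\le1/2$ with gain $B$.
\begin{itemize}
\item[(i)] If $\eps\le A\,\eps^*(\alpha)$, then every head satisfies $\|\Delta^{(h)}\|_\infty\le\ln(54AK^2)/(2\alpha)$.
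\item[(ii)] There is a bijection $\pi$ from the heads to $S$ such that every head satisfies
\[
g_h(\pi(h))\ge\frac1{2K^2B}\qquad\text{and}\qquad\|\Delta^{(h)}-\pi(h)\|_\infty\le\frac12+\frac{\ln(2K^2B)}{2\alpha}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:main}, $\lambda\le2\eps\le54AKe^{-\alpha K}$. Each term of the sums in Lemma~\ref{lem:trace} is then at most $54AK^2$.

(ii) Replace by zero all entries of $G_S$ that are smaller than $\gamma=1/(2K^2B)$. This changes the matrix by less than $K^2\gamma=1/(2B)$ in norm, so it remains invertible by Lemma~\ref{lem:leak}. A nonzero term of its determinant provides $\pi$. If $\Delta^{(h)}$ differs from $\pi(h)$ by $x$ in one coordinate, the adjacent pixel in that direction has probability $e^{\alpha(2x-1)}g_h(\pi(h))$. This is at most one, so $e^{\alpha(2x-1)}\le1/\gamma$.
\end{proof}

The first inequality of (ii) does not use the form of the encoding. It is a quantitative converse to Lemma~1 of \citet{cordonnier}, which assumes a bijection between heads and shifts. Their trained models, which used weight decay, show grid-like patterns. This agrees with (ii), although our results say nothing about training dynamics.

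\subsection{The Case of Nine Heads}\label{sec:nine}

For $K=3$, Theorem~\ref{thm:trade} gives an optimal error of order $\max\{e^{-3\alpha},e^{-2\alpha}/\sqrt B\}$. For the centers $\{-s,0,s\}^2$, write $a=1+2\cosh(2\alpha s)$. Lemmas~\ref{lem:trace} and~\ref{lem:rec} show that the smallest error $\eps$ of this arrangement satisfies
\[
\frac{\eps}{\sqrt{1-\eps^2}}\ge ae^{-3\alpha},\qquad \eps\le2a(e^{-3\alpha}+e^{-4\alpha})+2e^{-3\alpha}.
\]
Table~\ref{tab:nine} evaluates these bounds. For $s=1/2$ and $\alpha\to\infty$, the matrix $G_S^{-1}$ tends to the Kronecker square of the map $w\mapsto(2w_{-1},\,w_0-w_{-1}-w_1,\,2w_1)$. This Kronecker square has norm $(7+\sqrt{33})/2$. Halving the spacing of the grid therefore squares the rate with a gain of about $6.4$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Spacing & Rate & Error at $\alpha=4$ lies in & $\|G_S^{-1}\|$ as $\alpha\to\infty$\\
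\midrule
$s=1$ (grid) & $e^{-\alpha}$ & $[1.8,\,3.8]\cdot10^{-2}$ & $1$\\
$s=1/2$ & $e^{-2\alpha}$ & $[3.4,\,7.1]\cdot10^{-4}$ & $\approx 6.4$\\
$s\to0$ & $e^{-3\alpha}$ & $[1.8,\,5.0]\cdot10^{-5}$ & unbounded\\
\bottomrule
\end{tabular}
\caption{Proved bounds for $3\times3$ kernels with least-squares value weights.}
\label{tab:nine}
\end{table}

\section{Related Work}

The closest work is that of \citet{cordonnier}. Their appendix observes that the span of the attention maps is what matters, and Lemma~\ref{lem:leak} is an approximate form of this observation. Their treatment of finite $\alpha$ keeps the heads on the grid and relies on the exponential decay of each head. \citet{li} extend the construction to patches and prove lower bounds on the number of heads by a rank argument. Such bounds give no information once $N_h\ge K^2$. \citet{convit,tcnn} use the grid at finite sharpness as an initialization.

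\citet{yang} study the simulation of hard attention by soft attention. They prove errors of order $e^{-\alpha}$ for a single head, including heads with parabolic scores. Theorem~\ref{thm:main} multiplies this exponent by $K$ without adding a head. We know of no earlier lower bound on the sharpness needed for convolution that allows arbitrary centers.

That differences of nearby Gaussians produce derivative filters is classical in vision \citep{koenderink}. It underlies structured receptive fields \citep{jacobsen} and the density of closely spaced Gaussian translates \citep{calcaterra}. \citet{ye} subtract attention maps to cancel unwanted attention. Cardinal interpolation by Gaussians studies functions like our $f_j$, with a center at every lattice point \citep{hangelbroek}. What is new here is the optimal rate with a fixed number of freely placed heads, its threshold, and its dependence on the weights.

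Our tools are also classical. The recurrence in Lemma~\ref{lem:rec} is that of Prony's method, and the rank argument in Appendix~\ref{app:more} is a variant of the Hankel rank bound for exponential sums. Identity~\eqref{eq:trace} is a weighted instance of the fact that a multiplication matrix has the coordinates of the underlying points as its eigenvalues \citep[Chapter~2]{cox}. Appendix~\ref{app:1d} adapts the convexity argument of \citet{kingman}.

\section{Conclusion}

A layer of $K^2$ Gaussian heads can perform convolution once its sharpness passes $(\ln K)/K$, long before any head singles out a pixel. The absence of a grid in the attention maps therefore does not show that a layer is not convolutional, unless its value weights are known to be moderate. Two questions remain open. One is to close the polynomial gap in $K$ in Theorem~\ref{thm:trade}. The other is to find the optimal rate when the heads have different sharpness, which we settled only at bounded gain.

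\appendix
\bigskip
\noindent{\LARGE\textsc{Appendix}}

\section{The Folded Grid: Proof of Lemma~\ref{lem:fold}}\label{app:fold}

Let $A=4e^9$, $c_0=(3A)^{-3}$ and $\vartheta=Le^{-\alpha L}\le c_0$. Then $\alpha L\ge1$ and $\kappa\le1/2$. Write $d_l=l-u_l$ for the displacement of the $l$-th point. We have $d_{-l}=-d_l$ and $0\le d_{l+1}-d_l\le1-\kappa$. Consequently $z_l/z_{l+1}\le\omega:=e^{-1/L}$.

Set $P_m=\prod_{s=1}^m(1-\omega^s)^{-1}$. If positive numbers satisfy $y_{i+1}\le\omega y_i$, then
\begin{equation}\label{eq:top}
\sigma_m(y)\le P_m\,y_1\cdots y_m .
\end{equation}
Indeed, the term with indices $i_1<\dots<i_m$ is at most $y_1\cdots y_m\,\omega^{\sum_s(i_s-s)}$, and $P_m$ is the generating function of partitions with at most $m$ parts. We also use
\begin{equation}\label{eq:P}
P_m\le\prod_{s=1}^m\Big(1+\frac Ls\Big),\qquad
\ln P_\infty=\sum_{k\ge1}\frac1{k(e^{k/L}-1)}\le\frac{\pi^2}6L\le2L .
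\end{equation}

\paragraph{The error.} For $0\le s<r$ we have $2\alpha u_{r-s}=2\alpha(r-s)-2\alpha(d-s)_++(d-s)_+/L$. Since $\sum_{s=0}^{m-1}2(r-s)=m(K-m)$, inequality \eqref{eq:top} gives, for $m\le r$,
\[
t_m\le\bar t_m:=P_m\prod_{s=0}^{m-1}\exp\Big(-\alpha-2\alpha(d-s)_++\frac{(d-s)_+}L\Big).
\]
We use this formula to define $\bar t_m$ for all $m\ge1$. Let $M=\lfloor d\rfloor+1$, so that $M\le(L+1)/2\le L\le3M$. For $m\le M$, we have $P_m\le(2L)^m/m!$ by \eqref{eq:P}, and $d/L\le1/2$. Therefore
\[
\bar t_m\le\frac{(4L)^m}{m!}e^{-\alpha m(L+1-m)} .
\]
For $m>M$, we have $\bar t_m\le e^{2L}e^{-\alpha(m-M)}\bar t_M$. As $1/\alpha\le L$, these terms sum to at most $Le^{2L}\bar t_M\le e^{9M}\bar t_M$. Lemma~\ref{lem:sum} now gives
\[
\sum_{m=1}^rt_m\le2\sum_{m=1}^M\frac{(AL)^m}{m!}e^{-\alpha m(L+1-m)}\le6A\vartheta .
\]
Since $e^{-\alpha K}\le\vartheta$, Lemma~\ref{lem:rec} bounds the error by $26A\vartheta<1$. We take $C_0=26A$.

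\paragraph{The entries of the inverse.} By Lemma~\ref{lem:leak}, it remains to bound $\|G_S^{-1}\|$. We have $G_S=H\otimes H$, where $H_{j,i}=e^{-\alpha(j-u_i)^2}/Z_i$ for $|i|,|j|\le r$ and $Z_i=\sum_{k\in\Z}e^{-\alpha(k-u_i)^2}$. Lagrange interpolation inverts the Vandermonde matrix $(z_i^{j+r})$ and yields
\[
|(H^{-1})_{i,j}|=Z_i\,e^{\alpha(u_i^2+j^2)}z_i^{r}\;\frac{\sigma_{r-j}\big((z_l)_{l\ne i}\big)}{\prod_{l\ne i}|z_i-z_l|}.
\]
By the symmetry $(i,j)\mapsto(-i,-j)$, we may assume $j\ge i$. The numerator is at most $P_\infty z_{j+1}\cdots z_r$ by \eqref{eq:top}. The denominator is at least $P_\infty^{-2}z_i^{i+r}z_{i+1}\cdots z_r$. Using $j^2-i^2=\sum_{l=i+1}^j(2l-1)$, we obtain
\[
|(H^{-1})_{i,j}|\le e^{6L}\,Z_ie^{\alpha d_i^2}\exp\Big(\alpha\sum_{l=i+1}^j(2d_l-1)\Big).
\]
Let $\rho$ be the distance from $d_i$ to $\Z$, so that $\phi(d_i)=d_i^2-\rho^2$. Then
\[
Z_i\le2\sum_{s\ge0}e^{-\alpha(\rho+s)^2}\le2e^{-\alpha\rho^2}(1+1/\alpha)\le4Le^{-\alpha\rho^2}.
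\]
Hence
\begin{equation}\label{eq:Gamma}
|(H^{-1})_{i,j}|\le4Le^{6L}e^{\alpha\Gamma},\qquad\Gamma:=\phi(d_i)+\sum_{l=i+1}^j(2d_l-1).
\end{equation}

\paragraph{The exponent.} Let $\nu$ be the number of indices $l\in(i,j]$ with $d_l=0$. We claim that
\begin{equation}\label{eq:claim}
\Gamma\le\phi(d)-(\nu-1)_+ .
\end{equation}
Put $p_l=(2d_l-1)_+$. The function $\phi$ is even, and $\phi(x)=\sum_{s\ge0}(2(x-s)-1)_+$ for $x\ge0$. For $0\le s\le a\le r$ we have $d_a\le a$, $d_{a-s}\ge d_a-s$ and $d_{r-s}\le(d-s)_+$. It follows that
\[
\phi(d_a)\le\sum_{l=1}^ap_l\le\sum_{l=1}^rp_l\le\phi(d).
\]
If $i\ge0$, then $\Gamma\le\sum_{l=1}^jp_l-\nu\le\phi(d)-\nu$. If $j\le0$, every summand in \eqref{eq:Gamma} is at most $-1$, and again $\Gamma\le\phi(d)-\nu$. If $i<0<j$, put $a=-i$. Then
\[
\Gamma\le\sum_{l=0}^{a-1}(p_{l+1}-2d_l-1)+\sum_{l=1}^j(2d_l-1).
\]
Each term of the first sum is nonpositive, because $d_{l+1}\le d_l+1$. It equals $-1$ when $d_l=d_{l+1}=0$, which covers all but at most one of the indices with $d_l=0$. The second sum is at most $\phi(d)$ minus the number of its indices with $d_l=0$. This proves \eqref{eq:claim}.

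\paragraph{The gain.} At most $2\lceil d\rceil\le L+1$ displacements are nonzero, so $\nu-1\ge|j-i|-3L$. Moreover,
\[
\sum_{k\in\Z}e^{-\alpha(|k|-3L)_+}\le1+2(3L+1/\alpha)\le9L .
\]
By \eqref{eq:Gamma} and \eqref{eq:claim}, every absolute row sum and column sum of $H^{-1}$ is at most $36L^2e^{6L+\alpha\phi(d)}\le e^{10L+\alpha\phi(d)}$. This also bounds $\|H^{-1}\|$, and $\|G_S^{-1}\|=\|H^{-1}\|^2$. \qed

\section{Exact Optimality of Collapse for Sequences}\label{app:1d}

Consider $K$ heads of sharpness $\alpha$ on $\Z$, with distinct centers $u=(u_1,\dots,u_K)$ and receptive field $\{-r,\dots,r\}$. The centers need not be symmetric. Let $\eps(u)$ be their smallest error and let $\lambda(u)=\eps(u)/\sqrt{1-\eps(u)^2}$.

\begin{proposition}
The function $\lambda$ extends to an even, log-convex function on $\R^K$. In particular, $s\mapsto\lambda(su)$ is nondecreasing for $s\ge0$, and $u=0$ is a global minimum.
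\end{proposition}

\begin{proof}
Put $z_h=e^{2\alpha u_h}$. The matrix $G_S$ is a rescaled Vandermonde matrix, so the functions $f_j$ can be defined as in Lemma~\ref{lem:trace}. By the argument of Lemma~\ref{lem:leak}, $\lambda(u)$ is the norm of the matrix $\Lambda=(f_j(k))_{|k|>r,\,|j|\le r}$. For $k>r$, Cramer's rule gives
\[
f_j(k)=(-1)^{r-j}e^{-\alpha(k^2-j^2)}\,s_{(k-r,\,1^{r-j})}(z).
\]
Here $s_\mu(z)=\det(z_h^{\mu_i+K-i})/\det(z_h^{K-i})$ is the Schur polynomial, which has nonnegative coefficients \citep[Sections I.3 and I.5]{macdonald}. For $k<-r$, the same formula holds with $(k,j,z)$ replaced by $(-k,-j,1/z)$, and the sign is unchanged.

After changing the signs of its columns, every entry of $\Lambda$ is thus a nonnegative combination of exponentials of linear functions of $u$. Such functions are log-convex on all of $\R^K$. The Schur polynomials grow at most exponentially in $|k|$, so $\|\Lambda\|$ is finite everywhere. It is the supremum of $x^\top\Lambda y$ over finitely supported nonnegative unit vectors, and is therefore log-convex too. Reflecting $\Z$ shows that it is even.
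\end{proof}

\section{Layers with Spare Heads}\label{app:more}

Let $\eps^*_N(\alpha)$ be the optimal error of $N$ heads of sharpness $\alpha$ on $\Z^2$, with unrestricted gain.

\begin{theorem}
Let $N\ge K^2$, $E=N-K^2+K$ and $\alpha\ge10(\ln K)/K$. Then
\[
e^{-10\,\alpha E}\le\eps_N^*(\alpha)\le e^{-\alpha E/14}.
\]
\end{theorem}

\begin{proof}
Note that $\alpha\ge10(\ln M)/M$ for every $M\ge K$.

\emph{Lower bound.} Suppose that $N$ heads achieve error $\eps$. Let $t\ge1$ be the least integer for which $M=K+2t$ satisfies $M^2>N$, and let $S'$ be the centered square of side $M$. For each $p\in S'$, choose $v\in\Z^2$ with $\|v\|_\infty\le t$ and $p+v\in S$. Choose $f\in V$ within distance $\eps$ of the indicator $\mathbf 1_{p+v}$, and set
\[
F_p(\delta)=e^{2\alpha\langle v,\,\delta-p\rangle}f(\delta+v).
\]
This weighted shift maps every head to a multiple of itself, so $F_p\in V$. On $S'$, the function $F_p-\mathbf 1_p$ has norm at most $\eps e^{4\alpha tM}$.

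Since $M^2>\dim V$, the matrix $(F_p(\delta))_{p,\delta\in S'}$ is singular. Its Frobenius distance to the identity is then at least one, so $M\eps e^{4\alpha tM}\ge1$. As $\ln M\le\alpha M$, we get $\eps\ge e^{-5\alpha tM}$.

By the minimality of $t$, we have $E\ge4(t-1)(K+t-1)+K$. If $t=1$, then $tM\le2K$. If $t\ge2$, then $tM\le4(t-1)(K+t-1)$. In both cases $tM\le2E$.

\emph{Upper bound.} Now let $t\ge0$ be the largest integer for which $M=K+2t$ satisfies $M^2\le N$. Put $R=r+t$ and $Q=(R+1)^2-r^2=(t+1)(K+t)$. Then $E<4(t+1)(K+t+1)+K\le7Q$.

Take $z_l=e^{sl}$ for $|l|\le R$, with $s>0$ small. We apply \eqref{eq:rec} and \eqref{eq:tau} with kernel size $M$ and sharpness $\alpha/2$. Since $Me^{-\alpha M/2}\le M^{-4}\le1/81$, we have $\sqrt2\,\tau\le1/4$. Every sequence $F_0(k)=e^{-\alpha k^2/2}\sum_lc_lz_l^k$ therefore satisfies
\[
\big\|F_0|_{|k|>R}\big\|\le\tfrac14\|F_0\|,\qquad\text{and so}\qquad\big\|F_0|_{|k|>R}\big\|\le\tfrac13\big\|F_0|_{|k|\le R}\big\| .
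\]
Given $w$ supported on $\{-r,\dots,r\}$, let $Jw$ be the unique sequence of the form $e^{-\alpha k^2}\sum_lc_lz_l^k$ that agrees with $w$ on $\{-R,\dots,R\}$. Applying the last inequality to $F_0(k)=e^{\alpha k^2/2}(Jw)(k)$ gives
\[
\|Jw-w\|\le e^{-\alpha(R+1)^2/2}\cdot\tfrac13\,e^{\alpha r^2/2}\|w\|=\eta\|w\|,\qquad\eta:=\tfrac13e^{-\alpha Q/2}.
\]
The map $J\otimes J$ sends $\R^S$ into the span of $M^2\le N$ heads of sharpness $\alpha$. It differs from the inclusion by at most $2\eta+\eta^2\le e^{-\alpha Q/2}\le e^{-\alpha E/14}$ in norm.
\end{proof}

\end{document}
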